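# Polynomial-Time Inference beyond Square-Root Sparsity for Selected Coefficients in the High-Dimensional Cox Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Root-$n$ inference in a Cox model with $p$ covariates and about $s$ nonzero coefficients is usually justified under the condition $s\log p=o(n^{1/2})$. We consider $d\le s$ coefficients selected on one half of the sample, and correct their biases jointly by semidefinite programming on the other half. The resulting Wald intervals have root-$n$ length and cover the nominal proportion of the selected coefficients for $s$ up to $n^{1/2}d^{1/4}$, apart from logarithms. When $d\asymp s$, the condition is $s\log p=o(n^{2/3})$. No minimum signal strength, known design distribution or sparse inverse information is assumed. Under the bipartite planted clique conjecture, no polynomial-time method improves these exponents. We also construct estimators with running time $p^{O(k)}$ that reach $n^{1/2}(dk)^{1/4}$ for $1\le k\le d$. The last of these is minimax rate optimal, and the whole family is matched by a low-degree lower bound.

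**Keywords:** Computational lower bound; False coverage proportion; High-dimensional nuisance parameters; Sample splitting; Semidefinite programming

## 1 Introduction

A genomic survival study typically ends with a list of selected genes and a confidence interval for each gene in a Cox model (Cox, 1972). Many genes outside the list may have effects that are too weak to detect. These effects confound the reported coefficients, and they also attenuate them because hazard ratios are not collapsible. It is therefore important to know how many such effects an interval of parametric length can tolerate.

The standard remedy is the bias correction of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Versions for the Cox model were given by Fang et al. (2017), Yu et al. (2021), Xia et al. (2023) and, for treatment effects, Fan et al. (2026). Zhang, Huang and Sun (2022) combined a projected score with sample splitting, and reported better performance in simulations when the coefficients are not very sparse. Their theorem nevertheless assumes $s\log p=o(n^{1/2})$, and its proof uses selection consistency. For a single coefficient in the linear model with unknown design, Cai and Guo (2017) showed that a sparsity restriction of this order is unavoidable.

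The restriction can be relaxed in linear regression when the design covariance is known or can be estimated accurately; see Javanmard and Montanari (2018), Bellec and Zhang (2022) and, for coverage averaged over coordinates, Celentano et al. (2023). The exponent $2/3$ also appears in Bellec and Zhang (2022), where it marks the need for a degrees-of-freedom adjustment under a known design. The method closest to ours is that of Mitra and Zhang (2016), who debiased a growing group of linear regression coefficients jointly. Their goal was a chi-squared approximation, and their conditions stay within square-root sparsity. On the computational side, Xie and Huang (2026) studied separation rates and computational barriers for testing one linear functional with a general loading in the linear model.

In this paper we ask for the correct proportion of coverage among $d$ selected coefficients, in the spirit of Benjamini and Yekutieli (2005). We determine how much sparsity this requires under a given computing budget. There are three main results.

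First, a polynomial-time estimator passes the square-root barrier with an unknown design and covariate-dependent censoring. Second, a reduction from bipartite planted clique shows that its sparsity threshold is optimal up to logarithms. Third, the estimator belongs to a family that trades running time for accuracy and ends at the minimax rate. Table 1 gives the thresholds.

*Table 1. Largest sparsity for root-$n$ intervals with correct average coverage of $d\le s$ coefficients. Logarithms are ignored, and the lower bounds assume $p\ge s^{2+\epsilon}$.*

| Running time | General $d$ | $d\asymp s$ | Matching lower bound |
|---|---|---|---|
| Polynomial | $n^{1/2}d^{1/4}$ | $n^{2/3}$ | Under bipartite planted clique |
| $p^{O(k)}$, $k\le d$ | $n^{1/2}(dk)^{1/4}$ | $n^{2/3}k^{1/3}$ | Reduction and low-degree bound |
| Unrestricted | $(nd)^{1/2}$ | $n$ | Unconditional |

Section 2 introduces the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 contains some remarks. The proofs are in the Appendix.

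## 2 Model and method

### 2.1 Model

We observe $n$ independent and identically distributed subjects on $[0,\tau]$. Subject $i$ has covariates $V_i\in\mathbb R^p$, a failure time $T_i$ and a censoring time $T_i^c$, and the two times are independent given $V_i$. Let $Y_i(t)=1\{\min(T_i,T_i^c)\ge t\}$ and $N_i(t)=1\{T_i\le\min(t,T_i^c)\}$. The failure time has hazard $\lambda_0(t)\exp(\theta_0^TV_i)$, so that

$$M_i(t)=N_i(t)-\int_0^tY_i(u)\exp(\theta_0^TV_i)\,d\Lambda_0(u)\tag{2.1}$$

is a martingale, where $\Lambda_0(t)=\int_0^t\lambda_0(u)du$. The parameters of interest are the full-model coefficients $\theta_{0j}$, $j\in D$, where $|D|=d$.

Write $W_i=(1,V_i^T)^T$, with coordinates indexed by $0,\dots,p$. Let $J$ be the $d\times(p+1)$ matrix with $Jx=x_D$. For an integer $1\le k\le d$, put

$$L=\log p,\qquad \kappa_k=L+(dL/k)^{1/2}.$$

We take $n=2m$ and split the sample into halves $I_1$ and $I_2$. For the half under consideration, $\mathbb P_m$ denotes the sample average and $\bar N=\sum_iN_i$.

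### 2.2 Joint projection method

**Stage 1.** Let $\ell(\theta)$ be the negative log partial likelihood of $I_1$, divided by $m$. Compute

$$\tilde\theta\in\arg\min_\theta\{\ell(\theta)+\lambda\|\theta\|_1\},\qquad\lambda=A_0(L/n)^{1/2}.$$

Choose $D$ by any rule based on $I_1$. For example, $D$ may be fixed in advance, or it may index the $d$ largest $|\tilde\theta_j|$. It need not contain the support of $\theta_0$.

**Stage 2.** We now use $I_2$. At time $t$, assign a weight vector $b_i=(b_{ij})_{j\in D}$ to each subject at risk, and set $b_i=0$ for the others. The imbalance of these weights is the matrix

$$F=\mathbb P_m(bW^T)-J .$$

We look for weights and a symmetric matrix $G$ such that

$$\mathbb P_m(bb^T)\preceq AI_d,\qquad\max_{j\in D}\mathbb P_m(b_j^4)\le A,\tag{2.2}$$

$$mF^TF\preceq Ad\,I_{p+1}+G,\qquad\max_{|Q|=2k}\|G_{QQ}\|_{\rm op}\le Ak\kappa_k .\tag{2.3}$$

Here $G_{QQ}$ is a principal submatrix, and $A_0$ and $A$ are tuning constants.

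By Schur complements, (2.2)–(2.3) is a semidefinite feasibility problem of size $p^{O(k)}$ when $p\ge n$. Fix any deterministic solver that returns either a feasible point or a failure message, and that does not fail if the constraints can be met with $A/2$ in place of $A$. Its input consists of $D$ and the covariates of the current risk set.

Let $\bar Y(t)=\mathbb P_mY(t)$. Centre the weights and define their scales by

$$\tilde b_i(t)=b_i(t)-Y_i(t)\frac{\mathbb P_mb(t)}{\bar Y(t)},\qquad\sigma_j^2(t)=\mathbb P_m\{\tilde b_j^2(t)e^{-\tilde\theta^TV}\}.$$

Set $\chi(t)=1$ if the solver succeeds, $\bar Y(t)\ge1/A$, and all $\sigma_j(t)$ are positive. Otherwise set $\chi(t)=0$, and take every integrand containing $\chi(t)$ to be zero. With the Breslow increments $d\hat\Lambda=d\bar N/\sum_iY_ie^{\tilde\theta^TV_i}$, let

$$h_{ij}(t)=\frac{\chi(t)\tilde b_{ij}(t)e^{-\tilde\theta^TV_i}}{\sigma_j(t)},\qquad\hat H_j=\int_0^\tau\frac{\chi}{\sigma_j}\,d\hat\Lambda,\qquad\hat H_0=\int_0^\tau\chi\,d\hat\Lambda .$$

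The estimator and its standard error are

$$\hat\theta_j=\tilde\theta_j+\frac1{m\hat H_j}\sum_{i\in I_2}\int_0^\tau h_{ij}\,dN_i,\qquad\widehat{\rm se}_j=\frac{(\hat H_0/m)^{1/2}}{\hat H_j}.\tag{2.4}$$

They may be defined arbitrarily when $\hat H_j=0$. The weights are needed only at the observed failure times. The running time is therefore $p^{O(k)}$, which is polynomial for $k=1$.

The gain comes from (2.3). The usual balancing constraints bound each entry of $F$. They allow all $d$ rows of $F$ to point along the unknown lasso error, so that every coefficient suffers the worst-case bias at once. With $k=1$, constraint (2.3) instead requires the columns of $F$ to behave like nearly orthogonal vectors, with inner products of order $\sqrt d/n$ rather than $d/n$.

This type of certificate is dual to the sparse principal component relaxation of d'Aspremont et al. (2007); see also Berthet and Rigollet (2013). Increasing $k$ is analogous to the subexponential algorithms of Ding et al. (2024). Solving the problem within each risk set keeps the weights predictable without a censoring model. Division by $\sigma_j(t)$ is the variance stabilization used by Luedtke and van der Laan (2016).

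## 3 Theoretical results

Fix $K\ge50$ and $\epsilon\in(0,1)$. We use the following conditions.

(C.1) $K^{-1}\le\Lambda_0(\tau)\le K$, and $P(T^c\ge\tau\mid V)\ge K^{-1}$.

(C.2) For every unit vector $x\in\mathbb R^{p+1}$, $E(x^TW)^2\ge K^{-1}$ and $E\exp\{(x^TW)^2/K\}\le2$.

(C.3) $\|\theta_0\|_2\le K$ and $\|\theta_0\|_0\le s+d$.

(C.4) $1\le d\le s\le n^{1-\epsilon}$ and $n\le p\le n^K$.

Condition (C.4) is assumed throughout, and $\mathcal P_n$ is the set of distributions satisfying (C.1)–(C.3). Limits are uniform over $\mathcal P_n$ and over selection rules. "With high probability" means with probability tending to one in this sense.

The constants $A_0$ and $A$ are fixed and sufficiently large, depending on $K$ and $\epsilon$. Positive constants $c$ and $C$ may depend on these four quantities and on the confidence level. Put

$$r=(sL/n)^{1/2}.$$

### 3.1 Error bound for the initial estimator

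The oracle inequalities of Huang et al. (2013) and Zhang, Huang and Sun (2022) need $\lambda s$ to be bounded, which excludes the sparsity levels studied here. We use the following bound, proved by a truncation argument of the kind in Negahban et al. (2012).

**Theorem 1.** *With high probability, $\|\tilde\theta-\theta_0\|_2\le Cr$ and $\|\tilde\theta-\theta_0\|_1\le C\sqrt s\,r$.*

### 3.2 Asymptotic normality

**Theorem 2.** *For any $1\le k\le d$, the estimator (2.4) satisfies*

$$\frac{\hat\theta_j-\theta_{0j}}{\widehat{\rm se}_j}=\xi_j+\Delta_j,\qquad j\in D,$$

*with the following properties.*

*(i) With high probability, $c\le\sqrt n\,\widehat{\rm se}_j\le C$ for all $j\in D$, and*

$$\sum_{j\in D}\Delta_j^2\le\frac{Cs^2L\kappa_k}{n}.\tag{3.1}$$

*(ii) $\max_{j\in D}\sup_x|P(\xi_j\le x\mid I_1)-\Phi(x)|\to0$ in probability.*

*(iii) Suppose $d\to\infty$, and let $D_0\subset D$ depend only on $\theta_0$ and the data in $I_1$. Then*

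$$\sup_x\Big|\frac1d\sum_{j\in D_0}\big[1\{\xi_j\le x\}-\Phi(x)\big]\Big|\to0\quad\text{in probability}.$$

Summing the usual coordinatewise bias bounds gives $ds^2L^2/n$ in place of (3.1). For $d\ge L$, the polynomial-time estimator improves this by the factor $\sqrt{dL}$.

**Corollary 1.** *Suppose $d\to\infty$ and*

$$s^2L\kappa_k=o(nd).\tag{3.2}$$

*Then the proportion of $j\in D$ for which $\hat\theta_j\pm z_{1-\alpha/2}\widehat{\rm se}_j$ contains $\theta_{0j}$ converges in probability to $1-\alpha$. If the procedure of Benjamini and Hochberg (1995) at level $\alpha$, applied to the $d$ two-sided Wald p-values, makes $\hat R$ rejections, then at most $\alpha\hat R+o_P(d)$ of them are false.*

These procedures do not use the value of $s$. For $k=1$ and $d\ge L$, condition (3.2) reads

$$s=o(n^{1/2}d^{1/4}L^{-3/4}).$$

When $d\asymp s$, this is $s\log p=o(n^{2/3})$.

For example, let $s=n^{0.6}$ and $d=n^{0.5}$, and ignore logarithms. Intervals based on the coordinatewise bias bound have length $n^{-0.4}$, and intervals based on Theorem 1 have length $n^{-0.45}$. Corollary 1 gives calibrated intervals of length $n^{-1/2}$ in polynomial time.

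### 3.3 Optimal length and the polynomial-time threshold

For the lower bounds it suffices to take $D=\{1,\dots,d\}$. Fix $\alpha\in(0,1/2)$. A possibly randomized procedure producing intervals ${\rm CI}_1,\dots,{\rm CI}_d$ is called *valid* if

$$\liminf_{n\to\infty}\inf_{\mathcal P_n}\frac1d\sum_{j=1}^dP(\theta_{0j}\in{\rm CI}_j)\ge1-\alpha .$$

Its *length* is $\sup_{\mathcal P_n}d^{-1}\sum_jE|{\rm CI}_j|$. It may use the whole sample and may know $s$. Define

$$\mathcal L_k=\frac1{\sqrt n}+\frac r{\sqrt d}\min\Big\{1,\Big(\frac{s\kappa_k}{n}\Big)^{1/2}\Big\}.$$

Running times refer to the usual idealized model with real arithmetic and Gaussian and uniform sampling; see Ma and Wu (2015) for a treatment of discretization. We use the following assumption of Brennan and Bresler (2020, Conjecture 2.3).

**Bipartite planted clique conjecture.** Let $d_1$ and $d_2$ be polynomially related, and let $a_1=o(\sqrt{d_1})$ and $a_2=o(\sqrt{d_2})$. Consider testing a $d_1\times d_2$ matrix of independent fair bits against the same matrix with a uniformly random $a_1\times a_2$ submatrix set to one. No randomized polynomial-time test has a sum of error probabilities with upper limit below one.

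**Theorem 3.** *(i) For each $1\le k\le d$, there is a valid procedure with running time $p^{O(k)}$ and length at most $C\mathcal L_k$.*

*(ii) If $p\ge s^{2+\epsilon}$, every valid procedure has length at least $c\mathcal L_d$ for large $n$. Hence the minimax length is of order*

$$\frac1{\sqrt n}+\frac{s\log p}{n\sqrt d}.$$

*(iii) Suppose $p\ge s^{2+\epsilon}$, $d\ge n^\epsilon$, and the bipartite planted clique conjecture holds. Then no valid polynomial-time procedure has, for all large $n$, length at most*

$$\frac{cr}{\sqrt d}\min\Big\{1,\Big(\frac{s\sqrt d}{nL^3}\Big)^{1/2}\Big\}.\tag{3.3}$$

In the setting of (iii), $\mathcal L_1$ is thus the optimal polynomial-time length up to a factor $L^{7/4}$. It is optimal up to a constant when $s\sqrt d\ge nL^3$. Root-$n$ length is attainable in polynomial time if $s\ll n^{1/2}d^{1/4}L^{-3/4}$, and is not attainable in polynomial time if $s\gg n^{1/2}d^{1/4}L$.

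### 3.4 Intermediate running times

Planted cliques can be found in quasi-polynomial time, so the conjecture above says nothing about large $k$. For that range we reduce from a Gaussian problem.

Let $p'=p-d$, $c_0=\epsilon^2/256$ and $\mu^2=c_0L$. In the problem $\mathcal G(\rho)$ we observe a $(d+1)\times p'$ matrix $B$ and test

$$H_0:\ B=B_0\qquad\text{against}\qquad H_1:\ B=\binom{\mu}{u}1_S^T+B_0 .$$

Here $B_0$ has independent $N(0,1)$ entries, $S$ is a uniform $s$-subset of the columns, and $u$ is uniform on the sphere of radius $\rho$ in $\mathbb R^d$. The three are independent. A test *solves* the problem if the upper limit of the sum of its error probabilities is below one.

**Theorem 4.** *Let $p\ge s^{2+\epsilon}$, $1\le k\le d$ and $\rho_k^2=\min\{n/s,\ c_0(dL/k)^{1/2}\}$.*

*(i) One call to a valid procedure of length at most $c\mathcal L_k$, together with polynomial additional time, solves $\mathcal G(\rho_k)$.*

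*(ii) In $\mathcal G(\rho_k)$, uniformly over polynomials $f$ of degree at most $kL$,*

$$|E_1f(B)-E_0f(B)|\le o(1)\{{\rm Var}_0f(B)\}^{1/2}.$$

Both statements are unconditional. Polynomials of degree $k\log p$ are a standard proxy for algorithms with running time $p^{k}$, up to logarithms in the exponent (Kunisky et al., 2019). Theorem 4 is therefore evidence, though not a proof, that no algorithm improves the trade-off in Theorem 3(i). Its boundary agrees with $\mathcal L_k$ up to a constant for every $k$.

## 4 Concluding remarks

For a list of selected Cox coefficients, the sparsity limit for root-$n$ inference depends on the length of the list and on the available computation. When the list is as long as the support, the polynomial-time limit has exponent $2/3$, subject to the planted clique assumption.

The same mechanism operates in the linear model $y=V^T\theta_0+\varepsilon$. With all subjects at risk, the estimator $\tilde\theta_D+\mathbb P_m\{b(y-V^T\tilde\theta)\}$ has error $\mathbb P_m(b\varepsilon)+F(0,(\theta_0-\tilde\theta)^T)^T$, and (5.4) below bounds the second term. The reduction in Lemma 2 also produces Gaussian linear regression data before its last step.

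Some limitations remain. Beyond square-root sparsity, the guarantee concerns the proportion of covered coefficients and not each coefficient separately. The standard errors have the optimal order, but we do not claim that they have the optimal constant. Finally, the semidefinite programs are large and their tuning constants are theoretical. We have not studied their numerical performance.

## 5 Appendix

Put $\psi(y)=e^y-1-y$, so that $\min(y^2,1)/3\le\psi(y)\le y^2e^{|y|}$. We use standard facts on sub-Gaussian and sub-exponential variables, nets and contraction (Vershynin, 2018). We also use the following inequality (van de Geer, 1995). If a martingale $\mathcal M$ starts at zero, has jumps bounded by $a$, and satisfies $\langle\mathcal M\rangle(\tau)\le v$, then

$$P\{|\mathcal M(\tau)|\ge y\}\le2\exp[-y^2/\{2(v+ay)\}].\tag{5.1}$$

Let $g=1\{Y(\tau)=1,\ |\theta_0^TV|\le K_1\}$. By (C.2), (C.3) and the Cauchy–Schwarz inequality, we can fix $K_1$ so that $E[(x^TW)^21\{|\theta_0^TV|>K_1\}]\le1/(2K)$ for all unit $x$. On $\{|\theta_0^TV|\le K_1\}$, (C.1) gives $P\{Y(\tau)=1\mid V\}\ge K^{-1}\exp(-Ke^{K_1})$. Therefore, for all unit $x$,

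$$E\{g(x^TW)^2\}\ge c,\qquad E[g\min\{(x^TW)^2,1\}]\ge c.\tag{5.2}$$

The second inequality follows from the first by truncating $x^TW$ at a large constant, since its fourth moment is bounded.

**Proof of Theorem 1.** With high probability,

$$\max_{i,j}|V_{ij}|\le C\sqrt L,\qquad\max_j\mathbb P_mV_j^4\le C,\qquad\mathbb P_me^{2|\theta_0^TV|}\le C.\tag{5.3}$$

For the middle bound, use Rosenthal's inequality with a moment of order greater than $2K$ and a union bound. Also $\bar N(\tau)\ge cm$ with high probability, by (C.1).

Let $\pi_i(t)=Y_i(t)e^{\theta_0^TV_i}/\sum_lY_l(t)e^{\theta_0^TV_l}$. Then

$$\dot\ell_j(\theta_0)=-\frac1m\sum_i\int_0^\tau\Big(V_{ij}-\sum_l\pi_lV_{lj}\Big)dM_i .$$

Given covariates satisfying (5.3), this martingale has jumps at most $C\sqrt L/m$. Its variation is at most $Km^{-1}\mathbb P_m(V_j^2e^{\theta_0^TV})\le C/m$. By (5.1), $\|\dot\ell(\theta_0)\|_\infty\le\lambda/2$ with high probability.

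Let $\mathcal B(v)=\ell(\theta_0+v)-\ell(\theta_0)-\dot\ell(\theta_0)^Tv$, and let $S_0$ be the support of $\theta_0$. For $v$ on the segment from $0$ to $\tilde\theta-\theta_0$, convexity shows that the penalized objective at $\theta_0+v$ is at most its value at $\theta_0$. Hence

$$0\le\mathcal B(v)\le\tfrac32\lambda\|v_{S_0}\|_1-\tfrac12\lambda\|v_{S_0^c}\|_1 .$$

Since $|S_0|\le2s$, we obtain $\|v\|_1\le6\sqrt s\|v\|_2$ and $\mathcal B(v)\le3\lambda\sqrt s\|v\|_2$.

With $a_t=\sum_i\pi_i(t)v^TV_i$, we have the identity

$$\mathcal B(v)=\frac1m\int_0^\tau\log\Big\{1+\sum_i\pi_i(t)\psi(v^TV_i-a_t)\Big\}d\bar N(t).$$

Suppose $0<\|v\|_2\le1$, and let $x$ be the unit vector in the direction of $(-a_t,v^T)^T$. Then $\|x\|_1\le7\sqrt s$. By (5.3), $\pi_i(t)\ge cg_i/m$, so

$$\sum_i\pi_i(t)\psi(v^TV_i-a_t)\ge c\|v\|_2^2\,\mathbb P_m[g\min\{(x^TW)^2,1\}].$$

The map $y\mapsto\min(y^2,1)$ is Lipschitz and vanishes at zero. Symmetrization and contraction give

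$$E\sup_{\|x\|_1\le7\sqrt s}\big|(\mathbb P_m-E)[g\min\{(x^TW)^2,1\}]\big|\le Cr\to0 .$$

Together with (5.2), this shows that, with high probability, $\mathcal B(v)\ge c\|v\|_2^2$ for all such $v$. Thus every point of the segment with norm at most one has norm at most $Cr$. Since $Cr<1$ for large $n$, the endpoint also has norm at most $Cr$. The $\ell_1$ bound follows. $\square$

**Lemma 1.** *For fixed $D$ and $t$, the constraints (2.2)–(2.3) can be met with $A/2$ in place of $A$ with probability $1-o(1)$, uniformly in $t\in[0,\tau]$, $D$ and $k\le d$.*

*Proof.* By (5.2), $\Gamma=E\{Y(t)WW^T\}\succeq cI$. Take

$$b_i=Y_i(t)J\Gamma^{-1}W_i,\qquad\Xi_i=b_iW_i^T-J .$$

The $b_i$ are independent sub-Gaussian vectors with bounded sub-Gaussian norm. The matrices $\Xi_i$ have mean zero, and $u^T\Xi_ix$ has bounded sub-exponential norm for unit $u$ and $x$.

The first bound in (2.2) is the standard covariance bound, since $d=o(m)$. The second fails with probability at most $Cd/m$, by Chebyshev's inequality.

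We have $F=m^{-1}\sum_i\Xi_i$. Set $G=mF^TF-E(\Xi^T\Xi)$. Because $E(\Xi^T\Xi)\preceq CdI$, the first bound in (2.3) holds.

For the second, fix a unit vector $x$ and put $z=10kL$, so that $d+z=o(m)$. Index the subjects by $1,\dots,m$, and write $\zeta_i=\Xi_ix$ and $S_i=\zeta_1+\dots+\zeta_i$. Then

$$m\,x^TGx=2\sum_iS_{i-1}^T\zeta_i+\sum_i(\|\zeta_i\|_2^2-E\|\zeta_i\|_2^2).$$

Consider the first sum. The maximal Bernstein inequality and a $1/2$-net of the unit sphere in $\mathbb R^d$ give

$$\max_i\|S_i\|_2\le y:=C\{m(d+z)\}^{1/2}$$

with probability at least $1-e^{-z}$. The variables $1\{\|S_{i-1}\|_2\le y\}S_{i-1}^T\zeta_i$ are martingale differences with conditional sub-exponential norm at most $Cy$. Hence, with probability at least $1-3e^{-z}$, the first sum is bounded in absolute value by

$$Cy\sqrt{mz}\le Cm(\sqrt{dz}+z).$$

For the second sum, let $\mathcal E_i=\{\|b_i\|_2^2\le C(d+L)\}$, with $C$ so large that $P(\mathcal E_i^c)\le p^{-4}$. The event $\bigcap_i\mathcal E_i$ has probability tending to one and does not depend on $x$.

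Since $\|\zeta_i\|_2\le\|b_i\|_2|W_i^Tx|+1$, the variable $\|\zeta_i\|_2^21_{\mathcal E_i}$ has sub-exponential norm at most $C(d+L)$. Its mean differs from $E\|\zeta_i\|_2^2$ by at most $Cdp^{-2}$. By Bernstein's inequality, on $\bigcap_i\mathcal E_i$ and outside an event of probability $2e^{-z}$, the second sum is bounded in absolute value by

$$C(d+L)\sqrt{mz}+Cmdp^{-2}\le Cm\sqrt{dz}.$$

Thus $|x^TGx|\le Ck\kappa_k$ on $\bigcap_i\mathcal E_i$, except with probability $5e^{-z}$. Apply this to $1/4$-nets of the unit spheres on all supports of size $2k$. These nets contain at most $\{9(p+1)\}^{2k}\le p^{4k}$ points in total, and the lemma follows. $\square$

**Proof of Theorem 2.** Condition on the data in $I_1$, in the event of Theorem 1, and let $\delta=\theta_0-\tilde\theta$. Let $\Omega$ be the event that the following averages over $I_2$ are at most a large constant:

$$\mathbb P_me^{8|\tilde\theta^TV|},\qquad\max_{j\in D}\mathbb P_mV_j^4,\qquad r^{-4}\,\mathbb P_m\{(\delta^TV)^4e^{4|\delta^TV|}\}.$$

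Chebyshev's inequality gives $P(\Omega)\to1$. This event depends only on the covariates, so conditioning on it preserves (2.1). We work on $\Omega$. The weights are predictable because the $Y_i$ are left-continuous. The proof has three steps.

*Step 1: properties of the weights.* Consider a time at which the solver succeeds and $\bar Y(t)\ge1/A$. Order the coordinates of $x\in\mathbb R^{p+1}$ by decreasing magnitude and cut them into blocks $x^{(1)},x^{(2)},\dots$ of size $k$. Then

$$\sum_a\|x^{(a)}\|_2\le\|x\|_2+\|x\|_1/\sqrt k .$$

Any two blocks lie in a common set $Q$ of size $2k$. Therefore (2.3) gives

$$\|Fx\|_2^2\le\frac Am\big\{(d+2k\kappa_k)\|x\|_2^2+2\kappa_k\|x\|_1^2\big\}.\tag{5.4}$$

The centred weights satisfy $\mathbb P_m\tilde b=0$, $\mathbb P_m(\tilde b\tilde b^T)\preceq AI$ and $\mathbb P_m\tilde b_j^4\le16A$. With $\bar V=\mathbb P_m(YV)/\bar Y$, for every $v\in\mathbb R^p$,

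$$\mathbb P_m(\tilde bV^Tv)=v_D+Fx(v),\qquad x(v)=(-\bar V^Tv,\ v^T)^T.\tag{5.5}$$

First take $v=e_j$ with $j\in D$. Then $\|x(v)\|_1\le C$. Since $k\kappa_k\le2dL=o(m)$, (5.4) and (5.5) give $\mathbb P_m(\tilde b_jV_j)=1+o(1)$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le\sigma_j^2\,\mathbb P_m(V_j^2e^{\tilde\theta^TV}),\qquad\sigma_j^4\le\mathbb P_m\tilde b_j^4\cdot\mathbb P_me^{-2\tilde\theta^TV}.$$

Hence $c\le\sigma_j\le C$, and in particular $\chi(t)=1$.

By (5.2), $\bar Y(\tau)\ge1/A$ with high probability. Lemma 1 and Fubini's theorem now yield

$$E\int_0^\tau(1-\chi)\,d\Lambda_0\to0.\tag{5.6}$$

Next take $v=\delta$, for which $\|x(\delta)\|_2\le Cr$ and $\|x(\delta)\|_1\le C\sqrt s\,r$. By (5.5),

$$\mathbb P_m(\tilde be^{\delta^TV})=\delta_D+R(t),\qquad R(t)=Fx(\delta)+\mathbb P_m\{\tilde b\,\psi(\delta^TV)\}.$$

Since $k\le d\le s$, (5.4) bounds the norm of the first term by $Cr(s\kappa_k/n)^{1/2}$. The second has norm at most $\{A\,\mathbb P_m\psi^2(\delta^TV)\}^{1/2}\le Cr^2$. As $\kappa_k\ge L$,

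$$\|R(t)\|_2\le Cr(s\kappa_k/n)^{1/2}.\tag{5.7}$$

*Step 2: the expansion.* Let $\Lambda=\Lambda_0(\tau)$ and $H_j=\int_0^\tau\chi\sigma_j^{-1}d\Lambda_0$. When $\chi=1$,

$$\mathbb P_m(Ye^{\tilde\theta^TV})\ge\frac{\bar Y^2}{\mathbb P_me^{-\tilde\theta^TV}}\ge c,\qquad\frac{\mathbb P_m(Ye^{\theta_0^TV})}{\mathbb P_m(Ye^{\tilde\theta^TV})}=1+O(r).$$

So $\hat H_j-H_j$ equals $O(r)$ plus a martingale whose jumps and variation are at most $C/m$. By (5.1), $\max_j|\hat H_j-H_j|\le Cr$ with high probability. With (5.6), this gives $c\le\hat H_j\le C$ for all $j\in D$. The same argument gives $\hat H_0-\Lambda\to0$ in probability. The assertion about the standard errors follows.

Put $\mathcal M_j=m^{-1/2}\sum_i\int_0^\tau h_{ij}\,dM_i$. Substituting (2.1) in (2.4) gives the stated decomposition, with

$$\xi_j=\frac{\mathcal M_j}{\hat H_0^{1/2}},\qquad\Delta_j=\Big(\frac m{\hat H_0}\Big)^{1/2}\Big\{\delta_j(H_j-\hat H_j)+\int_0^\tau\frac{\chi R_j}{\sigma_j}\,d\Lambda_0\Big\}.$$

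Minkowski's inequality and (5.7) give $\|\Delta\|_2\le C\sqrt n\{r^2+r(s\kappa_k/n)^{1/2}\}$. This proves (i).

*Step 3: the martingale terms.* Write $w=e^{-\tilde\theta^TV}$. Hölder's inequality gives $\mathbb P_m|\tilde b_j\tilde b_lw(e^{\delta^TV}-1)|\le Cr$. Hence

$$\langle\mathcal M_j,\mathcal M_l\rangle=\int_0^\tau\frac{\chi}{\sigma_j\sigma_l}\mathbb P_m(\tilde b_j\tilde b_lw)\,d\Lambda_0+O(r).$$

In particular $\langle\mathcal M_j\rangle\le C$, and $E|\langle\mathcal M_j\rangle-\Lambda|\to0$ uniformly in $j$ by (5.6).

Split the matrix $\mathbb P_m(\tilde b\tilde b^Tw)$ according to whether $w\le d^{1/4}$. The first part has operator norm at most $Ad^{1/4}$, so its average absolute entry is at most $Ad^{-1/4}$. Each entry of the second part is bounded by $d^{-1/4}\mathbb P_m(|\tilde b_j\tilde b_l|w^2)\le Cd^{-1/4}$. Therefore

$$d^{-2}\sum_{j,l\in D}|\langle\mathcal M_j,\mathcal M_l\rangle|\le C(d^{-1/4}+r).\tag{5.8}$$

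The moment bounds give $|\tilde b_{ij}|\le Cm^{1/4}$ and $w_i\le Cm^{1/8}$, so $m^{-1/2}|h_{ij}|\le Cm^{-1/8}$. Fix a real $x$, and let $\mathcal M$ be $x\mathcal M_j$ or $x(\mathcal M_j-\mathcal M_l)$. Apply Itô's formula to $\exp(\mathrm i\mathcal M+\langle\mathcal M\rangle/2)$ and use $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^3/6$. This gives

$$E\exp(\mathrm i\mathcal M+\langle\mathcal M\rangle/2)=1+O(m^{-1/8}).$$

Consequently, uniformly in $j$ and $l$,

$$Ee^{\mathrm ix\mathcal M_j}=e^{-x^2\Lambda/2}+o(1),\qquad\big|Ee^{\mathrm ix(\mathcal M_j-\mathcal M_l)}-e^{-x^2\Lambda}\big|\le o(1)+C_xE|\langle\mathcal M_j,\mathcal M_l\rangle|.$$

The first relation and Slutsky's theorem prove (ii). If $d\to\infty$, the two relations and (5.8) give

$$E\Big|\frac1d\sum_{j\in D_0}\big(e^{\mathrm ix\mathcal M_j}-e^{-x^2\Lambda/2}\big)\Big|^2\to0 .$$

Consider the random probability measure that puts mass $1/d$ at each $\mathcal M_j/\sqrt\Lambda$, $j\in D_0$, and distributes the remaining mass as $N(0,1)$. By the last display it converges weakly in probability to $N(0,1)$. Pólya's theorem and $\hat H_0/\Lambda\to1$ prove (iii). $\square$

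**Proof of Corollary 1.** By (3.1) and (3.2), for each fixed $a>0$ only $o_P(d)$ indices have $|\Delta_j|>a$. Hence Theorem 2(iii) also holds with $\xi_j+\Delta_j$ in place of $\xi_j$. Taking $D_0=D$ proves the coverage statement.

Now take $D_0=\{j\in D:\theta_{0j}=0\}$. The number of null p-values not exceeding $y$ is at most $dy+o_P(d)$, uniformly in $y$. Set $y=\alpha\hat R/d$. $\square$

For the lower bounds, assume $p\ge s^{2+\epsilon}$ and put $\gamma=\epsilon/4$, so that $c_0=\gamma^2/16$. For large $n$, we have $2\lceil s^2L\rceil/p'\le p^{-\gamma}$.

Let $O=|S\cap S'|$ for independent uniform $s$-subsets of $\{1,\dots,p'\}$. Then $P(O\ge j)\le(s^2/p')^j$, so for $x\ge1$,

$$Ex^O\le1+\sum_{j\ge1}(xs^2/p')^j.\tag{5.9}$$

In particular, $E\exp(2c_0LO)\to1$.

The next lemma converts $\mathcal G(\rho)$ into survival data. The conversion of a Gaussian response by a Markov kernel is in the spirit of Lou et al. (2024).

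**Lemma 2.** *Let $0<\rho^2\le n/s$. One call to a valid procedure of length at most $c\,r\rho\{s/(nd)\}^{1/2}$, together with polynomial additional time, solves $\mathcal G(\rho)$.*

*Proof. Step 1: covariates.* Draw an $n\times(d+1)$ standard Gaussian matrix $U$ with rows $(y_i,X_i^T)$. With probability tending to one, $\|U\|_{\rm op}\le3\sqrt n$. On this event set

$$Z=\frac{UB}{3\sqrt n}+\Big(I_n-\frac{UU^T}{9n}\Big)^{1/2}B',$$

where $B'$ is an independent $n\times p'$ standard Gaussian matrix. Given $U$, $u$ and $S$, the entries of $Z$ are independent Gaussian variables with unit variance. Let $V_i=(X_i^T,Z_i^T)^T$.

Up to total variation $o(1)$, the pairs $(y_i,V_i)$ are therefore independent and identically distributed given $u$ and $S$. Under $H_0$ they are standard Gaussian. Under $H_1$,

$$Z_i=(a_0y_i+a^TX_i)v+N(0,I),\qquad v=\frac{1_S}{\sqrt s},\qquad(a_0,a)=\frac{\sqrt s}{3\sqrt n}(\mu,u).$$

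Here $a_0\asymp r$ is known and $\|a\|_2\le1/3$. The covariance matrix of $V_i$ has eigenvalues in $[1/3,4]$, so (C.2) holds.

Put $y_i'=(1+a_0^2)^{1/2}y_i$. Under $H_1$, Gaussian conditioning gives

$$y_i'\mid V_i\sim N(z_i,1),\qquad z_i=\frac{a_0(v^TZ_i-a^TX_i)}{(1+a_0^2)^{1/2}}\sim N(0,a_0^2).$$

*Step 2: survival outcomes.* Let $o=(t,e)$ consist of a follow-up time and an event indicator. Let $P_z$ be its law when the hazard is $\exp(z)/\tau$ and censoring occurs at $\tau$. Then

$$f_z(o):=\frac{dP_z}{dP_0}(o)=\exp[ez-\{\exp(z)-1\}t/\tau].$$

For $l\ge1$, the derivatives $f^{(l)}=\partial_z^lf_z|_{z=0}$ are bounded and have $P_0$-mean zero.

Let $l_0=\lceil2/\epsilon\rceil$ and $\zeta\sim N(0,1)$. The Hermite polynomials ${\rm He}_0,\dots,{\rm He}_{l_0}$ are linearly independent on $[-1,1]$. We can therefore choose bounded functions $q_1,\dots,q_{l_0}$, polynomial on $[-1,1]$ and zero elsewhere, such that $E\{q_l(\zeta){\rm He}_j(\zeta)\}=1\{j=l\}$ for $0\le j\le l_0$. Taylor's theorem gives

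$$Eq_l(z+\zeta)=z^l/l!+O(|z|^{l_0+1}).$$

Draw $o_i$ from the $P_0$-density

$$1+\sum_{l=1}^{l_0}c_1^l\,q_l(y_i')f^{(l)}(o),$$

where $c_1\in(0,1]$ is a constant so small that this density always lies in $[1/2,3/2]$. This can be done by rejection sampling.

Under $H_1$, the density of $o_i$ given $V_i$ agrees with the Taylor expansion of $f_{c_1z_i}$ to order $l_0$. Its total variation distance from $P_{c_1z_i}$ is thus at most $C|z_i|^{l_0+1}$; for $|z_i|>1$ this bound is trivial. Since $nr^{l_0+1}\to0$, the whole sample is within total variation $o(1)$ of a Cox sample with

$$\Lambda_0(\tau)=1,\qquad\theta_0=\frac{c_1a_0}{(1+a_0^2)^{1/2}}\binom{-a}{v}.$$

This distribution belongs to $\mathcal P_n$ for every $u$ and $S$.

Under $H_0$, $o_i$ is independent of $V_i$ and has $P_0$-density in $[1/2,3/2]$. This is a Cox model with $\theta_0=0$ and $1/2\le\Lambda_0(\tau)\le2$, which also belongs to $\mathcal P_n$.

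*Step 3: the test.* Let $\eta=(1-2\alpha)/4$ and $t_n=c_2r\rho\{s/(nd)\}^{1/2}$. Under $H_1$, $|\theta_{0j}|\asymp r|u_j|\sqrt{s/n}$ for $j\le d$. A coordinate of the uniform distribution on the sphere satisfies $P(|u_j|<y\rho/\sqrt d)\le Cy$. We can therefore fix $c_2$ so that $P(|\theta_{0j}|<t_n)\le\eta$.

Run the procedure on the generated sample, choose $j\le d$ uniformly, and reject $H_0$ if ${\rm CI}_j\not\subset(-t_n,t_n)$. The type II error is at most $\alpha+\eta+o(1)$.

Under $H_0$, rejection requires $0\notin{\rm CI}_j$ or $|{\rm CI}_j|\ge t_n$. If the length is at most $\eta t_n$, the type I error is also at most $\alpha+\eta+o(1)$. Finally, $2\alpha+2\eta<1$. $\square$

**Proof of Theorem 3.** (i) By (3.1), with high probability at most $\alpha d/2$ indices have $|\Delta_j|>C\{s^2L\kappa_k/(nd)\}^{1/2}$. By Theorem 2(i) and (ii), the intervals

$$\hat\theta_j\pm C\big\{n^{-1/2}+rd^{-1/2}(s\kappa_k/n)^{1/2}\big\}$$

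are then valid. By Theorem 1, the intervals $\tilde\theta_j\pm Crd^{-1/2}$ are valid as well. Use the shorter family.

(ii) Take $\rho=\mu$. The second moment under $H_0$ of the likelihood ratio in $\mathcal G(\mu)$ is

$$E\exp\{(\mu^2+u^Tu')O\}\le E\exp(2c_0LO)\to1,$$

where $u'$ is an independent copy of $u$. The hypotheses are thus at total variation distance $o(1)$. Lemma 2, applied along subsequences, shows that the length is at least $cr^2/\sqrt d$ for large $n$.

For the term $n^{-1/2}$, take $V\sim N(0,I)$, $\lambda_0=1/\tau$ and $T^c=\tau$. Let $\theta_0$ equal $t_n\omega$ on $D$ and zero elsewhere, where $\omega\in\{-1,1\}^d$ and $t_n=c_3/\sqrt n$. Write $\omega^j$ for $\omega$ with its $j$th sign reversed.

The Kullback–Leibler divergence between the samples for $\omega$ and $\omega^j$ is at most $nE\psi(2t_nV_j)\le4c_3^2$. By Pinsker's inequality,

$$P_\omega(|{\rm CI}_j|\ge2t_n)\ge P_\omega(t_n\omega_j\in{\rm CI}_j)+P_{\omega^j}(-t_n\omega_j\in{\rm CI}_j)-1-\sqrt2c_3 .$$

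Averaging over $\omega$ and $j$ shows that the length is at least $2t_n\{1-2\alpha-\sqrt2c_3-o(1)\}$. Choose $c_3$ small.

(iii) Start from a $d\times q$ planted clique instance with a planted $a_1\times s$ submatrix, where

$$a_1=\lfloor\sqrt d/L\rfloor,\qquad q=\lceil s^2L\rceil .$$

These parameters satisfy the hypotheses of the conjecture. Put $\nu=\min[1/L,\{n/(sa_1)\}^{1/2}]$ and $\rho=\nu\sqrt{a_1}$. We map the instance to $\mathcal G(\rho)$, with total variation error $o(1)$ under each hypothesis.

First we make the entries Gaussian, following Ma and Wu (2015). Let $\phi_\nu$ be the $N(\nu,1)$ density. Replace each one by a draw from $\phi_\nu$, and each zero by a draw from the density proportional to $(2\phi_0-\phi_\nu)_+$. The negative part of $2\phi_0-\phi_\nu$ has mass at most $\exp(-cL^2)$. A fair bit therefore becomes $N(0,1)$ up to an error that remains negligible after summing over all entries.

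Multiply the matrix on the left by a uniformly random orthogonal matrix. The result is standard Gaussian under the null. Under the alternative, $s$ of its columns have a common mean $u$, which is uniform on the sphere of radius $\rho$.

It remains to create the first row of $B$ without knowing the planted columns. Let $\pi=2q/p'\le p^{-\gamma}$. Draw independent standard normal variables $y_1,\dots,y_{p'}$ as the first row, and mark position $j$ with probability

$$\min\{1,\ \pi\exp(\mu y_j-\mu^2/2)\}.$$

Under $N(\mu,1)$, the cap at one is active with probability

$$1-\Phi\{\mu^{-1}\log(1/\pi)-\mu/2\}\le1-\Phi(3\sqrt L)\le p^{-4}.$$

Hence a position is marked with probability $\pi'\ge\pi(1-p^{-4})$. The law of $y_j$ given a mark is within total variation $p^{-4}$ of $N(\mu,1)$.

With probability tending to one, there are at least $q$ marks. Place the $q$ columns below the first row, at distinct marked positions chosen uniformly at random. Fill the other columns with independent standard Gaussian noise. Under the null, this gives $H_0$ up to total variation $o(1)$.

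Under the alternative, the planted positions $S$ form a uniform $s$-subset of the marked positions. Compare this with the following law $P^*$. Draw $S$ uniformly from all $s$-subsets, and then draw the pairs $(y_j,\text{mark}_j)$ independently, conditioned on a mark when $j\in S$.

Under $P^*$, too, $S$ is uniform among the marked positions given all the pairs. The marginal law of the pairs under $P^*$ has chi-squared divergence $E(1/\pi')^O-1$ from their original law. This tends to zero by (5.9), because $s^2/(\pi'p')\le1/L$. The two joint laws are therefore within total variation $o(1)$.

Given $S$, the first row under $P^*$ is within total variation $sp^{-4}$ of $N(\mu1_S,I)$. Thus the constructed matrix follows $H_1$, up to total variation $o(1)$.

Finally, $\rho^2s/n\asymp\min\{1,s\sqrt d/(nL^3)\}$. By Lemma 2, a valid polynomial-time procedure with length at most (3.3) would contradict the conjecture. $\square$

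**Proof of Theorem 4.** (i) The definitions give

$$\mathcal L_k\le C\big[\mathcal L_d+r\rho_k\{s/(nd)\}^{1/2}\big].$$

By Theorem 3(ii), $\mathcal L_d$ is at most a constant times the length of any valid procedure. If that length is at most $c\mathcal L_k$ with $c$ sufficiently small, the term $\mathcal L_d$ can be absorbed. The length is then at most $2cC\,r\rho_k\{s/(nd)\}^{1/2}$, and Lemma 2 applies.

(ii) Suppose a random signal $\Theta$ is added to standard Gaussian noise. The projection of the likelihood ratio onto polynomials of degree at most $l_1$ has squared norm $\sum_{l=0}^{l_1}E\langle\Theta,\Theta'\rangle^l/l!$ under the null, where $\Theta'$ is an independent copy of $\Theta$ (Kunisky et al., 2019). In our problem,

$$\langle\Theta,\Theta'\rangle=(\mu^2+u^Tu')O,$$

and the two factors are independent.

The even moments of a coordinate of a uniform unit vector in $\mathbb R^d$ are bounded by those of $N(0,1/d)$. Hence, for $1\le l\le kL$,

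$$(E|\mu^2+u^Tu'|^l)^{1/l}\le\mu^2+\rho_k^2(l/d)^{1/2}\le2c_0L .$$

The squared norm of the projection is thus at most $E\exp(2c_0LO)=1+o(1)$. Its constant component equals one, so its nonconstant component has norm $o(1)$. The Cauchy–Schwarz inequality completes the proof. $\square$
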